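# Quantum Rényi Entropy and Convex Potentials: Sharp Varentropy and Brunn–Minkowski Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—The varentropy, or heat capacity, of every Gibbs state of a Schrödinger operator $-\Delta+V$ on $\mathbb R^n$ with a convex confining potential is shown to be at most $3n/2$. Hard walls are allowed, and the constant is optimal in every dimension. The bound is extended to a joint convexity property in the potential and the temperature, which gives a Brunn–Minkowski inequality for the von Neumann entropy with the optimal exponent $2/(3n)$. Sharp comparisons between the Rényi entropies of these Gibbs states follow, as well as a bosonic Rényi entropy power inequality for them at orders $r<1$. The proof transports the joint law of two points of a thermal loop and linearizes a differential inequality around the free particle.

## I. Introduction

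The Rényi entropy of order $r>0$ of a density operator $\rho$ on $L^2(\mathbb R^n)$ is
$$S_r(\rho)=\frac1{1-r}\log\operatorname{Tr}\rho^r .$$
Its limits at $r=1$ and $r=\infty$ are the von Neumann entropy $S(\rho)$ and $-\log\|\rho\|$. The varentropy is $\mathcal V(\rho)=\operatorname{Tr}\rho(\log\rho)^2-S(\rho)^2$.

For a random vector $X\in\mathbb R^n$ with log-concave density $f$, Bobkov and Madiman [2] proved that $\operatorname{Var}\log f(X)=O(n)$. The sharp bound
$$\operatorname{Var}\log f(X)\le n \tag{1}$$
is due to Nguyen [3] and, independently, to Wang (see [4]). Fradelizi, Madiman and Wang [4] derived it from the concavity of $(1-r)h_r(X)+n\log r$, where $h_r$ is the classical Rényi entropy. Rioul [1] proved this concavity by transport. He also isolated it as the only use of log-concavity in Rényi entropy power inequalities (REPIs) of order $r<1$. Such inequalities originate with Marsiglietti and Melbourne [5], and for general densities they have no dimension-free constant [6].

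The quantum counterpart of a log-concave density is the Gibbs state
$$\rho_\beta=e^{-\beta H}/Z(\beta),\qquad H=-\Delta+V,\qquad Z(\beta)=\operatorname{Tr}e^{-\beta H},$$
with $V$ convex and confining. Its escort state $\rho_\beta^r/\operatorname{Tr}\rho_\beta^r$ is $\rho_{r\beta}$, and its varentropy is the heat capacity:
$$\mathcal V(\rho_\beta)=\beta^2\operatorname{Var}_{\rho_\beta}H=\beta^2(\log Z)''(\beta). \tag{2}$$
In classical mechanics, the positions contribute at most $n$ to the heat capacity, by (1), and the momenta contribute $n/2$. This does not settle the quantum question. The two contributions no longer separate, and quantization can increase the heat capacity, as it does for a particle in a box [7].

Reeb and Wolf [8] bounded the heat capacity in terms of the dimension of the Hilbert space, which is infinite here. Brascamp and Lieb [9] proved that the heat trace at a fixed temperature is log-concave along Minkowski combinations of convex domains; see [10] for a recent extension. Faifman and Polterovich [11] obtained its log-concavity along linear deformations of symmetric convex bodies. None of these results bounds (2) in terms of $n$ alone.

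We prove that (2) never exceeds $3n/2$ for a convex confining potential, and that this constant is optimal. Sections II–IV contain the statements and their consequences. The two theorems are proved in Sections V–VIII.

## II. The Sharp Quantum Varentropy Bound

**Definition 1.** A potential $V:\mathbb R^n\to(-\infty,+\infty]$ is *admissible* if it is convex, lower semicontinuous, finite on some nonempty open set, and tends to $+\infty$ at infinity.

Such a potential satisfies $V(x)\ge c|x|-C$ with $c>0$. The operator $H$ is defined by the form $\int|\nabla\psi|^2+V|\psi|^2$ on those $\psi\in H^1(\mathbb R^n)$ for which it is finite. This imposes Dirichlet conditions on the boundary of $\{V<\infty\}$. The spectrum is discrete, the ground state is simple, and $Z(\beta)<\infty$ for all $\beta>0$. Throughout we write
$$d=\tfrac32 n .$$

**Theorem 1.** *For every admissible $V$ and every $\beta>0$,*
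$$\mathcal V(\rho_\beta)\le \tfrac32 n .$$
*Equivalently, $\log Z(\beta)+d\log\beta$ is concave in $\beta$, or $(1-r)S_r(\rho_\beta)+d\log r$ is concave in $r$. The constant cannot be lowered for any $n$.*

The equivalences follow from (2) and $\operatorname{Tr}\rho_\beta^r=Z(r\beta)/Z(\beta)^r$. The inequality is proved in Section VII.

For optimality, take $V(x)=x_1+\dots+x_n$ on $[0,\infty)^n$ and $+\infty$ elsewhere. The eigenvalues are sums of $n$ Airy eigenvalues $a_k\sim(3\pi k/2)^{2/3}$, so
$$Z(\beta)\sim(2\sqrt\pi)^{-n}\beta^{-3n/2}\qquad(\beta\to0). \tag{3}$$
If $\log Z+c\log\beta$ is concave, it is bounded above on $(0,1]$, and (3) forces $c\ge 3n/2$.

Convexity cannot be omitted, even for $n=1$. Let $V$ equal $0$ on $[0,1]$, $\log M$ on $[2,2+M]$, and $+\infty$ elsewhere. At $\beta=1$ both wells keep a probability bounded away from zero as $M\to\infty$, so the varentropy grows like $\log^2M$.

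## III. A Quantum Brunn–Minkowski Inequality

The potential may vary together with the temperature. Admissible potentials $(V_\lambda)_{0\le\lambda\le1}$ form a *convex family* if $V_\lambda(x)$ is jointly convex and lower semicontinuous in $(\lambda,x)$ and tends to $+\infty$ with $|x|$ uniformly in $\lambda$. Write $H_\lambda$ and $Z_\lambda$ for the corresponding operators and traces.

**Theorem 2.** *For every convex family, the function*
$$\Psi(\lambda,T)=-T\log Z_\lambda(1/T)+d\,T\log T$$
*is jointly convex on $[0,1]\times(0,\infty)$.*

Convexity in $\lambda$ alone goes back to [9], and convexity in $T$ alone is Theorem 1. The joint statement is proved in Section VIII. It has the following entropic form.

**Proposition 1** (Brunn–Minkowski inequality). *Let $(V_\lambda)$ be a convex family and let $\sigma_0,\sigma_1$ be any states with $\operatorname{Tr}\sigma_iH_i<\infty$. For each $\lambda\in[0,1]$ there is a state $\sigma$ such that*
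$$\operatorname{Tr}\sigma H_\lambda\le(1-\lambda)\operatorname{Tr}\sigma_0H_0+\lambda\operatorname{Tr}\sigma_1H_1,$$
$$e^{\frac{2}{3n}S(\sigma)}\ge(1-\lambda)\,e^{\frac{2}{3n}S(\sigma_0)}+\lambda\, e^{\frac{2}{3n}S(\sigma_1)} .$$
*The exponent $\frac2{3n}$ cannot be increased.*

*Proof.* Put $w_0=1-\lambda$, $w_1=\lambda$, $P_i=e^{S(\sigma_i)/d}$ and $P=w_0P_0+w_1P_1$. If $P=1$, take the ground state of $H_\lambda$ and let $T\to0$ in Theorem 2.

Otherwise, let $\sigma$ be the Gibbs state of $H_\lambda$ with entropy $d\log P$, and let $T$ be its temperature. With $T_i=TP_i/P$, Theorem 2 gives
$$\operatorname{Tr}\sigma H_\lambda=\Psi(\lambda,T)+dT\log\frac PT\le\sum_iw_i\Big(\Psi(i,T_i)+dT_i\log\frac{P_i}{T_i}\Big).$$
The $i$th bracket equals $T_iS(\sigma_i)-T_i\log Z_i(1/T_i)$. By the Gibbs variational principle, it is at most $\operatorname{Tr}\sigma_iH_i$.

Suppose the statement holds with exponent $1/c$, and apply it to a constant family. The largest entropy $S(E)$ at energy at most $E$ then makes $e^{S(E)/c}$ concave, so $S(E)\le c\log E+O(1)$ as $E\to\infty$. Hence $Z(\beta)=O(\beta^{-c})$ as $\beta\to0$, and $c\ge d$ by (3). ∎

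For example, $H_\lambda$ may be the Dirichlet Laplacian of $(1-\lambda)\Omega_0+\lambda\Omega_1$, where $\Omega_0,\Omega_1$ are convex bodies. Pure states then give the convexity of the first eigenvalue [9]. At large energy, Weyl's law gives $e^{S(E)/d}\sim c_n|\Omega|^{2/(3n)}E^{1/3}$. Choosing energies proportional to $|\Omega_i|^{1/n}$ recovers the classical Brunn–Minkowski inequality.

## IV. Rényi Entropies and a REPI for Orders $<1$

In this section $\rho=\rho_\beta$ is a Gibbs state of an admissible potential.

**Proposition 2.** *The function $S_r(\rho)-d\,\frac{\log r}{r-1}$ is nondecreasing on $0<r\le\infty$. In particular $S(\rho)\le S_\infty(\rho)+d$, that is,*
$$\operatorname{Tr}\rho H-\inf\operatorname{spec}H\le\frac{3n}{2\beta}.$$
*The resulting comparison is sharp for every pair of orders.*

*Proof.* We argue as in the classical case [1]. The concave function $(1-r)S_r+d\log r$ vanishes at $r=1$, so its quotient by $1-r$ is nondecreasing. In example (3), this quotient equals $\log Z(\beta)+o(1)$ for each $r$ as $\beta\to0$. ∎

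**Proposition 3** (Concentration of information). *If the observable $-\log\rho$ is measured in the state $\rho$, its value $\imath$ satisfies, for $a>0$,*
$$\mathbb P\big(|\imath-S(\rho)|\ge a\big)\le2\exp\Big(-\frac{a^2}{3n+2a}\Big).$$

*Proof.* The same concave function lies below its tangent at $r=1$. Taking $r=1-u$ with $|u|<1$ gives
$$\log\mathbb E\,e^{u(\imath-S)}\le-d\big(u+\log(1-u)\big)\le\frac{d\,u^2}{2(1-|u|)}.$$
Apply Markov's inequality with $u=\pm a/(d+a)$. ∎

Let $N_r=e^{S_r/n}$. Given weights $\lambda_i\ge0$ of sum $1$, let $\sigma$ be the output of a beam splitter with independent $n$-mode inputs $\sigma_1,\dots,\sigma_m$, whose quadratures are added with coefficients $\sqrt{\lambda_i}$. The quantum entropy power inequality [12], [13] states that $N_1(\sigma)\ge\sum_i\lambda_iN_1(\sigma_i)$ for inputs with finite second moments. (The case of $m$ inputs follows by iteration from that of two.) Orders $r>1$ are within the scope of the sharp quantum Young inequality of Qiu and Xiong [14]. For orders $r<1$ we obtain the following.

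**Proposition 4.** *If each $\sigma_i$ is a Gibbs state of some admissible potential, then for $0<r<1$*
$$N_r(\sigma)\ge\big(e\,r^{1/(1-r)}\big)^{3/2}\sum_{i=1}^m\lambda_iN_r(\sigma_i).$$

*Proof.* The inputs have finite kinetic energy. Their position densities decay exponentially, by the Feynman–Kac formula and $V\ge c|x|-C$. Therefore $N_r(\sigma)\ge N_1(\sigma)\ge\sum_i\lambda_iN_1(\sigma_i)$. Proposition 2 gives $S(\sigma_i)\ge S_r(\sigma_i)+d\big(1+\frac{\log r}{1-r}\big)$. ∎

This constant is independent of $n$ and $m$ and tends to $1$ as $r\to1$. We do not claim that it is optimal.

## V. Heat Kernels and Conditional Scores

We now prepare the proof of Theorem 1. Call $V$ *regular* if it is smooth, $\nabla^2V\ge cI$ for some $c>0$, and each derivative of order at least two is bounded.

**Lemma 1.** *It suffices to prove the inequality of Theorem 1 for regular $V$ and $\beta=1$.*

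*Proof.* The operator $\beta H$ is unitarily equivalent to $-\Delta+\beta V(\sqrt\beta\,\cdot)$, which reduces the regular case to $\beta=1$. Concavity of $\log Z+d\log\beta$ is preserved under pointwise limits, so it remains to approximate $Z$.

The envelopes $V^k(x)=\inf_y\{V(y)+k|x-y|^2\}$ are convex, have Lipschitz gradients, and increase to $V$. They share a lower bound $c|x|-C$. By monotone convergence of forms [15] and compactness of the resolvents, each eigenvalue increases to that of $H$. Hence the traces converge.

Next, convolution with a narrow even mollifier approximates $V^k$ uniformly and makes all derivatives of order at least two bounded. Finally, add $c|x|^2$ and let $c\downarrow0$. The eigenvalues converge monotonically by the min–max principle, because $C_c^\infty$ is a form core. ∎

From now until Section VIII, $V$ is regular. Let $u_s(x,y)=e^{-W_s(x,y)}$ be the kernel of $e^{-sH}$, which is symmetric in $x,y$. The symbols $\nabla$ and $\Delta$ without subscript act on $z=(x,y)\in\mathbb R^{2n}$. For a function $g$, the matrix $(\partial_{x_i}\partial_{y_k}g)_{ik}$ is written $g_{xy}$, and similarly for the other blocks of the Hessian. On matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product.

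**Lemma 2.** *With $M=\sup\|\nabla^2V\|_{\rm op}$,*
$$W_s=\frac{|x-y|^2}{4s}+\frac n2\log(4\pi s)+R_s,\qquad 0\le\nabla^2R_s\le Ms\,I. \tag{4}$$
*Locally uniformly in $s>0$, one has $W_s\ge c|z|^2-C$ with $c>0$, and every derivative of $W$ in $(s,z)$ has polynomial growth in $z$.*

*Proof.* Let $\omega$ be a standard Brownian bridge. The Feynman–Kac formula reads $e^{-R_s}=\mathbb E e^{-Y}$, where
$$Y=s\int_0^1V\big((1-r)x+ry+\sqrt{2s}\,\omega_r\big)\,\mathrm dr .$$
Marginals of log-concave functions are log-concave (Prékopa's theorem). Applying this to Riemann sums shows that $R_s$ is convex, as in [9]. Under the tilted law $e^{R_s-Y}\mathbb P$, the Hessian $\nabla^2R_s$ is the mean of $\nabla^2Y$ minus the covariance of $\nabla Y$. This gives the upper bound in (4). The lower bound on $W_s$ follows by comparison with a harmonic oscillator.

Each derivative of $R_s$ is a polynomial in tilted moments of derivatives of $Y$, and the derivatives of $Y$ grow polynomially in $|z|+\|\omega\|_\infty$. Since $Y$ is bounded below and $R_s\le\mathbb EY$, the tilted density is at most $e^{C(1+|z|^2)}$. The Gaussian tail of $\|\omega\|_\infty$ then bounds its tilted $k$th moment by $C_k(1+|z|)^k$. ∎

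Lemma 2 justifies all differentiations under the integral and all integrations by parts below.

The heat equation holds in each variable separately, so
$$\partial_sW_s=V(x)+\Delta_xW_s-|\nabla_xW_s|^2=V(y)+\Delta_yW_s-|\nabla_yW_s|^2. \tag{5}$$
For $0<s<1$ we always write $t=1-s$. Let $\mathbb E_s$ denote expectation under the density
$$\mu_s=u_su_t/Z(1).$$
This is the joint law of two points at time distance $s$ on the thermal loop. It is symmetric in $x,y$, it satisfies $\mu_s=\mu_t$, and its marginal $u_1(x,x)/Z(1)$ does not depend on $s$.

**Definition 2** (Conditional score). Put
$$\xi_s=\nabla_xW_s(x,y)-(\nabla_xW_1)(x,x),\qquad F(s)=\mathbb E_s|\xi_s|^2,\qquad q(s)=\mathbb E_s\|(W_s)_{xy}\|^2,$$
where $\nabla_xW_1$ is the gradient in the first argument.

For a free particle, these quantities take the values $F_0(s)=nt/(2s)$ and $n/(4s^2)$. We measure the departure from this case by
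$$\delta(s)=n-4s^2q(s).$$

**Proposition 5.** *For $0<s<1$:*

1. $\mathbb E_s[\xi_s\mid x]=0$ *and* $\mathbb E_s[\xi_s\cdot\xi_t]=F(\tfrac12)$.
2. $\|(W_s)_{xy}\|_{\rm op}\le\frac1{2s}$ *everywhere, and $\delta$ is nondecreasing with values in $[0,n]$.*
3. $\frac{\mathrm dF}{\mathrm ds}=-2q$, *and*
$$F_0(s)-F(s)=\int_s^1\frac{\delta(r)}{2r^2}\,\mathrm dr. \tag{6}$$

*Proof.* Differentiate $u_1(x,x')=\int u_s(x,y)u_t(x',y)\,\mathrm dy$ and set $x'=x$. One derivative in $x$ gives $\mathbb E_s[\xi_s\mid x]=0$. One derivative in each of $x$ and $x'$ shows that $\mathbb E_s[\nabla_xW_s\cdot\nabla_xW_t]$ does not depend on $s$. This proves part 1.

Let $\mathcal P=\partial_s-\Delta_y+2\nabla_yW_s\cdot\nabla_y$. Since $\partial_s(u_su_t)=u_t\Delta_yu_s-u_s\Delta_yu_t$, integration by parts gives
$$\frac{\mathrm d}{\mathrm ds}\mathbb E_sg=\mathbb E_s\mathcal Pg. \tag{7}$$
Differentiating the second expression in (5) with respect to $x$ removes the potential:
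$$\mathcal P\xi_s=0. \tag{8}$$
Thus $\mathcal P|\xi_s|^2=-2\|(W_s)_{xy}\|^2$, and $\mathrm dF/\mathrm ds=-2q$.

For a unit vector $e$, put $g=\nabla_y(e\cdot\xi_s)$. By (8), $\mathcal Pg=-2(W_s)_{yy}\,g$. Since $(W_s)_{yy}\ge I/(2s)$,
$$\mathcal P\big(4s^2|g|^2\big)=8s|g|^2-16s^2\,g\cdot(W_s)_{yy}\,g-8s^2\|\nabla_yg\|^2\le0 .$$
By (4), $4s^2|g|^2$ is bounded and tends uniformly to $1$ as $s\to0$. For fixed $x$ and $s\ge s_0>0$, the drift of $\mathcal P$ has linear growth. The maximum principle, followed by $s_0\to0$, therefore gives $4s^2|g|^2\le1$. Summing the displayed inequality over an orthonormal basis and using (7) shows that $4s^2q$ is nonincreasing. This proves part 2.

For (6), it remains to show that $F(s)\to0$ as $s\to1$. The function $R_s+R_t$ is convex and symmetric in $x,y$, so
$$2n=\mathbb E_s\big[(x-y)\cdot(\nabla_x-\nabla_y)(W_s+W_t)\big]\ge\frac{\mathbb E_s|x-y|^2}{st}.$$
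For $s\ge\frac12$, Lemma 2 gives $|\xi_s|\le C|x-y|+Ct(1+|x|)^k$ for some $k$. Since the law of $x$ is fixed, $F(s)\to0$. ∎

The contraction argument in part 2 is of Bakry–Émery type [16].

## VI. Transport and Linearization

Let $A=\partial_sW_s|_{s=1/2}$, and write $\mathbb E=\mathbb E_{1/2}$. Introduce the three numbers
$$\varepsilon=n-q(\tfrac12),\qquad \eta=n-2F(\tfrac12),\qquad \gamma=\tfrac14\,\mathbb E|\nabla A|^2-n .$$
All three vanish for the free particle, and $\varepsilon=\delta(\frac12)$. The aim of this section is the following estimate, which is what makes the constant in Theorem 1 sharp.

**Proposition 6.** $\gamma\le5\varepsilon$.

We prove it by transporting $\mu_s$ as $s$ varies. Put
$$\Phi=W_s+W_t,\qquad\theta=\tfrac12(W_s-W_t),\qquad v=\nabla\theta,\qquad U=\tfrac12\big(V(x)+V(y)\big).$$
The operator $\mathcal L=\Delta-\nabla\Phi\cdot\nabla$ satisfies $\mathbb E_s[g\,\mathcal Lh]=-\mathbb E_s[\nabla g\cdot\nabla h]$. It acts entrywise on vectors and matrices. Averaging the two expressions in (5) gives
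$$\partial_s\Phi=\mathcal L\theta,\qquad\partial_s\theta+\tfrac12|v|^2=U+\tfrac14\Delta\Phi-\tfrac18|\nabla\Phi|^2. \tag{9}$$
The first equation says that $\mu_s$ is transported with velocity $v$. In other words, with $D=\partial_s+v\cdot\nabla$,
$$\frac{\mathrm d}{\mathrm ds}\mathbb E_sg=\mathbb E_sDg .$$
The second equation gives the acceleration
$$a:=Dv=\nabla U+\tfrac14\mathcal L\nabla\Phi. \tag{10}$$
This is the Newton equation of a Schrödinger bridge; see [17]. The next computation is in essence the second variation of Fisher information along a transport, for which see [18] in dimension one.

**Lemma 3.** *Let $J=\mathbb E_s|v|^2$, $\Theta=\nabla^2\theta$ and $K=\nabla^2\Phi$. Then*
$$\frac{\mathrm d^2J}{\mathrm ds^2}=\mathbb E_s\Big[2|a|^2+2\,v\cdot\nabla^2U\,v+\tfrac32\operatorname{tr}(\Theta K\Theta)+\tfrac12\|\nabla\Theta\|^2\Big]. \tag{11}$$

*Proof.* By (10) and integration by parts,
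$$\frac{\mathrm dJ}{\mathrm ds}=2\,\mathbb E_s[v\cdot a]=\mathbb E_s\big[2v\cdot\nabla U-\tfrac12\langle\Theta,K\rangle\big].$$
By (9), $D\Phi=\Delta\theta$. Differentiating this twice in space, and $Dv=a$ once, gives
$$DK=\mathcal L\Theta-\Theta K-K\Theta,\qquad D\Theta=\nabla a-\Theta^2 .$$
The second derivative of $J$ is therefore the expectation of
$$2a\cdot\nabla U-\tfrac12\langle\nabla a,K\rangle+2\,v\cdot\nabla^2U\,v+\tfrac32\operatorname{tr}(\Theta K\Theta)-\tfrac12\langle\Theta,\mathcal L\Theta\rangle .$$
After integration by parts, the first two terms give $2|a|^2$ by (10), and the last gives $\frac12\|\nabla\Theta\|^2$. ∎

We now use the variable $\tau=t-s\in(0,1)$. Primes denote $\mathrm d/\mathrm d\tau=-\frac12\,\mathrm d/\mathrm ds$, and
$$p=4st=1-\tau^2 .$$
Put $B=\mathbb E_s\Delta_x\theta=\mathbb E_s[\nabla_x\theta\cdot\nabla_x\Phi]$. By symmetry, $J=\frac12\mathbb E_s|\xi_s-\xi_t|^2$. Part 1 of Proposition 5 then yields
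$$J=\tfrac12\big(F(s)+F(t)\big)-F(\tfrac12),\qquad B=\tfrac12\big(F(s)-F(t)\big). \tag{12}$$
Replacing $F$ by $F_0$ gives the free values $J_0=n\tau^2/p$ and $B_0=n\tau/p$.

**Lemma 4** (Linearization). *The differences $\tilde J=J-J_0$ and $\tilde B=B-B_0$ satisfy*
$$\tilde J''\ge\frac{2+3\tau^2}{\tau p}\,\tilde J'-\frac{2}{\tau^2p^2}\,\tilde J+\frac{6\tau}{p^2}\,\tilde B. \tag{13}$$

*Proof.* By (4) and Proposition 5, we have $\Phi_{xx},\Phi_{yy}\ge\frac2pI$ and $\|\Phi_{xy}\|_{\rm op}\le\frac2p$. Hence, for $w=(w_1,w_2)\in\mathbb R^{2n}$,
$$w\cdot Kw\ge\tfrac2p\big(|w_1|^2+|w_2|^2\big)+2w_1\cdot\Phi_{xy}w_2\ge\tfrac2p\,\big|w_1+\tfrac p2\Phi_{xy}w_2\big|^2 .$$
Apply this to the first $n$ columns of $\Theta$. By symmetry, the other $n$ columns contribute equally to $\mathbb E_s\operatorname{tr}(\Theta K\Theta)$. Thus
$$\mathbb E_s\operatorname{tr}(\Theta K\Theta)\ge\frac4p\,\mathbb E_s\big\|\theta_{xx}+\tfrac p2\Phi_{xy}\theta_{yx}\big\|^2 .$$
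The cross terms between $W_s$ and $W_t$ cancel in the trace of $\Phi_{xy}\theta_{yx}$. By (12) and $\mathrm dF/\mathrm ds=-2q$,
$$\mathbb E_s\operatorname{tr}(\Phi_{xy}\theta_{yx})=\tfrac12\big(q(s)-q(t)\big)=J'.$$
Every $n\times n$ matrix $X$ satisfies $\|X\|^2\ge2c\operatorname{tr}X-nc^2$. With $c=2\tau/p$ we obtain
$$\mathbb E_s\operatorname{tr}(\Theta K\Theta)\ge\frac{16\tau}{p^2}\Big(B+\frac p2J'\Big)-\frac{16n\tau^2}{p^3}.$$
Also $J'=-\mathbb E_s[v\cdot a]$, so expanding $\mathbb E_s\big|a+\frac2{\tau p}v\big|^2\ge0$ gives
$$\mathbb E_s|a|^2\ge\frac4{\tau p}J'-\frac4{\tau^2p^2}J .$$
Insert both bounds into (11), whose left side is $4J''$, and drop its two other terms, which are nonnegative. The result is
$$J''\ge\frac{2+3\tau^2}{\tau p}J'-\frac2{\tau^2p^2}J+\frac{6\tau}{p^2}B-\frac{6n\tau^2}{p^3}.$$
For $(J_0,B_0)$, both sides equal $2n(1+3\tau^2)/p^3$. Subtracting proves (13). ∎

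*Proof of Proposition 6.* Consider
$$\Lambda(\tau)=\frac{p^3}{\tau}\,\tilde J'-p^2\Big(\frac1{\tau^2}-2\Big)\tilde J .$$
Direct differentiation, followed by (13), gives
$$\begin{aligned}\Lambda'&=\frac{p^3}\tau\Big(\tilde J''-\frac{2+3\tau^2}{\tau p}\tilde J'+\frac2{\tau^2p^2}\tilde J\Big)-p\Big(8\tau-\frac2\tau\Big)\tilde J\\ &\ge6p\tilde B-p\Big(8\tau-\frac2\tau\Big)\tilde J .\end{aligned} \tag{14}$$

We compute the boundary values. The function $J$ extends to a smooth even function of $\tau\in(-1,1)$, and $v=-\frac\tau2\nabla A+O(\tau^3)$. Hence $\tilde J=\gamma\tau^2+O(\tau^4)$ and $\Lambda(0^+)=\gamma$. As $\tau\to1$, (6), (12) and $0\le\delta\le n$ give $\tilde J=O(1/p)$ and $\tilde J'=O(1/p^2)$. Hence $\Lambda(1^-)=0$.

Let $\delta_+(\tau)$ and $\delta_-(\tau)$ be the averages of $\delta$ over $[\frac12,t]$ and $[s,\frac12]$ for the measure $\mathrm dr/(2r^2)$. These intervals have measures $\tau/(1+\tau)$ and $\tau/(1-\tau)$. By (6) and (12),
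$$\tilde J=\frac\tau2\Big(\frac{\delta_+}{1+\tau}-\frac{\delta_-}{1-\tau}\Big),\qquad\tilde B=-\frac\tau2\Big(\frac{\delta_+}{1+\tau}+\frac{\delta_-}{1-\tau}\Big).$$
Substituting into (14) and integrating yields
$$\gamma\le\int_0^1(1-\tau^2)\big[(4\tau-1)\,\delta_++(4\tau+1)\,\delta_-\big]\,\mathrm d\tau. \tag{15}$$

By (6), the average of $\delta$ over $[\frac12,1]$ is $\eta$. Since $\delta$ is nondecreasing,
$$\delta_-\le\varepsilon\le\delta_+\le\eta .$$
The bracket in (15) is therefore at most $8\tau\varepsilon+(\eta-\varepsilon)\max(4\tau-1,0)$. Now
$$\int_0^18\tau(1-\tau^2)\,\mathrm d\tau=2,\qquad\int_{1/4}^1(1-\tau^2)(4\tau-1)\,\mathrm d\tau=\frac{117}{256}<\frac12 ,$$
so
$$\gamma\le2\varepsilon+\tfrac12(\eta-\varepsilon). \tag{16}$$

It remains to bound $\eta$. At $s=\frac12$, write $W=W_{1/2}$, $\xi=\xi_{1/2}$ and $\mathcal L=\mathcal L_x+\mathcal L_y$, where $\mathcal L_y=\Delta_y-2\nabla_yW\cdot\nabla_y$. Equation (8) becomes
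$$\nabla_xA=\mathcal L_y\xi. \tag{17}$$
By symmetry, $\mathbb E|\nabla_xA|^2=2(n+\gamma)$. Consequently
$$0\le\mathbb E\big|\xi+\tfrac12\mathcal L_y\xi\big|^2=\frac{n-\eta}2-(n-\varepsilon)+\frac{n+\gamma}2 ,$$
that is, $\eta-\varepsilon\le\varepsilon+\gamma$. With (16) this gives $\gamma\le\frac52\varepsilon+\frac12\gamma$, as required. ∎

## VII. A Transportation Proof of Theorem 1

By Lemma 1, take $V$ regular and $\beta=1$. We work at $s=\frac12$. The function $Au_{1/2}$ is the kernel of $He^{-H/2}$. Thus $\mathbb EA=\operatorname{Tr}\rho_1H$ and $\mathbb EA^2=\operatorname{Tr}\rho_1H^2$, so that
$$\mathcal V(\rho_1)=\operatorname{Var}A .$$

We use two standard facts of the $L^2$ method, in the form given in [19]. First, the functions $\mathcal L\varphi$ with $\varphi\in C_c^\infty(\mathbb R^{2n})$ are dense among the functions of mean zero in $L^2(\mu_{1/2})$. Second, Bochner's identity holds:
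$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\big[\|\nabla^2\varphi\|^2+\nabla\varphi\cdot K\nabla\varphi\big].$$
Define the symmetric matrices
$$\Pi=\frac12\begin{pmatrix}I&-I\\-I&I\end{pmatrix},\qquad N=\begin{pmatrix}0&W_{xy}\\W_{yx}&0\end{pmatrix}.$$
Here $\Pi$ is an orthogonal projection, and (4) gives $K=2\nabla^2W\ge4\Pi$. Hence
$$\mathbb E(\mathcal L\varphi)^2\ge\mathbb E\|\nabla^2\varphi\|^2+4\,\mathbb E|\Pi\nabla\varphi|^2. \tag{18}$$

By (17) and the same identity with $x$ and $y$ exchanged, every smooth compactly supported vector field $w$ satisfies
$$-\mathbb E[\nabla A\cdot w]=\mathbb E\langle N,\nabla w\rangle ,$$
where $\nabla w$ is the Jacobian matrix. Apply this to $w=(I-\frac12\Pi)\nabla\varphi$. Then
$$\mathbb E[A\,\mathcal L\varphi]=-\mathbb E[\nabla A\cdot\nabla\varphi]=\mathbb E\big\langle(I-\tfrac12\Pi)N,\nabla^2\varphi\big\rangle-\tfrac12\,\mathbb E[\nabla A\cdot\Pi\nabla\varphi].$$
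The Cauchy–Schwarz inequality, (18) and density give
$$\operatorname{Var}A\le\mathbb E\big\|(I-\tfrac12\Pi)N\big\|^2+\tfrac1{16}\,\mathbb E|\nabla A|^2 .$$

The matrix $N^2$ is block diagonal, and the diagonal blocks of $(I-\frac12\Pi)^2=I-\frac34\Pi$ equal $\frac58I$. The first term on the right is therefore $\frac58\mathbb E\|N\|^2=\frac54q(\frac12)$. By Proposition 6,
$$\operatorname{Var}A\le\tfrac54(n-\varepsilon)+\tfrac14(n+\gamma)=\tfrac32n+\tfrac14(\gamma-5\varepsilon)\le\tfrac32n .$$
Together with the example in Section II, this proves Theorem 1. ∎

## VIII. A Tensorization Proof of Theorem 2

The idea is to treat $\lambda$ as one more coordinate, shared by many copies of the system.

Take the envelopes of Lemma 1 jointly in $(\lambda,x)$. They increase to the given family, so the traces converge for each $\lambda$. We may therefore assume that $V_\lambda(x)$ is finite and continuous, with $V_\lambda(x)\ge c|x|-C$. The Feynman–Kac formula and Prékopa's theorem then show, as in [9], that $\Psi(\cdot,T)$ is continuous and convex on $[0,1]$.

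Fix $\ell\in\mathbb R$, $h>0$ and an integer $m\ge1$. On $[0,1]\times\mathbb R^{mn}$, with Dirichlet conditions in $\lambda$, consider
$$\mathcal H=-h^2\partial_\lambda^2+\sum_{i=1}^m\big(-\Delta_{x_i}+V_\lambda(x_i)-\ell\lambda\big).$$
After rescaling $\lambda$, this operator has an admissible potential in dimension $mn+1$. By Theorem 1, $\log\operatorname{Tr}e^{-\beta\mathcal H}+(md+\frac32)\log\beta$ is concave.

As $h\to0$, the $\lambda$-component of the Brownian loop in the Feynman–Kac formula becomes constant. The lower bound on $V_\lambda$ permits dominated convergence, which gives
$$h\sqrt{4\pi\beta}\,\operatorname{Tr}e^{-\beta\mathcal H}\longrightarrow I_m(\beta):=\int_0^1\big(Z_\lambda(\beta)e^{\beta\ell\lambda}\big)^m\,\mathrm d\lambda .$$
Hence $\log I_m(\beta)+(md+1)\log\beta$ is concave. Dividing by $m$ and letting $m\to\infty$ shows that
$$g_\ell(\beta)=\max_{0\le\lambda\le1}\big\{\log Z_\lambda(\beta)+\beta\ell\lambda\big\}+d\log\beta$$
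is concave. It follows that
$$\psi_\ell(T)=-T\,g_\ell(1/T)=\min_{0\le\lambda\le1}\big\{\Psi(\lambda,T)-\ell\lambda\big\}$$
is convex in $T$. Since $\Psi(\cdot,T)$ is continuous and convex, Legendre duality gives
$$\Psi(\lambda,T)=\sup_{\ell\in\mathbb R}\big\{\ell\lambda+\psi_\ell(T)\big\}.$$
This is a supremum of jointly convex functions, which proves Theorem 2. ∎
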